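# Canceling Minimum-Mean Cycles in Unit-Capacity Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Tarjan asked how far their bounds for minimum-mean cycle canceling can be lowered when every capacity is zero or one. We determine the worst-case number of iterations, up to a subpolynomial factor, for executions that start from an integral circulation. On unit-capacity networks with $m$ edges this number is $m^{5/4\pm o(1)}$. If the costs are integers of absolute value at most $C$, it is $mK^{1/2\pm o(1)}$ as $K=\min\{\log C,\sqrt m\}$ grows. The lower bounds hold on simple graphs, from the zero circulation, and for every way of breaking ties.

**Categories and Subject Descriptors:** G.2.2 [**Discrete Mathematics**]: Graph Theory

**Additional Key Words and Phrases:** Cycle canceling, lower bound, progression-free set, steepest edge, unit capacities

## 1. *Introduction*

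The *minimum-mean cycle-canceling algorithm* computes a minimum-cost circulation by repeatedly pushing flow around a residual cycle of least average arc cost. It is a version of Klein's method [11], introduced by Goldberg and Tarjan [8]. We study the number of iterations it makes on *unit-capacity networks*, starting from an integral circulation.

Our bounds involve the number of vertices $n$, the number of edges $m$, and, when the costs are integers, a bound $C$ on their absolute values. We assume $m,C\ge4$. Logarithms are to base two.

For arbitrary capacities, Goldberg and Tarjan proved a bound of $O(nm\min\{\log(nC),m\log n\})$ iterations. Radzik and Goldberg [14] showed that the worst case is $\Theta(\min\{nm\log(nC),nm^2\})$. Cornelissen and Manthey [5] gave lower bounds that survive perturbation of the costs. Their examples use geometrically decreasing costs to drive flow back and forth through a fixed subgraph, an idea that we also use. They rely, however, on edges of large capacity.

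The closing section of [8] asks how much the bounds improve in special cases, and singles out capacities zero and one. In this case the algorithm is the 1-norm steepest-edge rule on a 0/1 polytope, which De Loera, Kafer, and Sanità [6] proved strongly polynomial on all such polytopes; see also [3]. For unit-capacity networks, the methods of [8] readily give $O(\min\{m\log C,\,m^2\log m\})$ iterations. We know of no earlier upper bound with smaller exponents, and of no earlier lower bound superlinear in $m$. Much faster algorithms for the circulation problem exist [4]; our concern is the behavior of this particular rule.

We answer the question for minimum-mean selection. Let $K=\min\{\log C,\sqrt m\}$. We show that the worst-case number of iterations lies between
$$\frac{m\sqrt K}{2^{O(\sqrt{\log K})}}\qquad\text{and}\qquad O\big(m\sqrt K\log^{3/2}K\big).$$
Thus it grows roughly as the square root of the number of bits in a cost, until it reaches $m^{5/4\pm o(1)}$. The upper bound $O(m^{5/4}\log^{3/2}m)$ also holds for real costs.

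The obstacle to a lower bound is that edges meant for later use are present from the start and offer short cuts. We keep them out of reach until they are needed by arranging them in induced matchings. These come from Behrend's progression-free sets [1], in the manner of Ruzsa and Szemerédi [15]. The upper bound rests on a dimension count, which shows that the canceled cycles have total length $O(m^{3/2}\log^2m)$.

Section 2 gives the framework and Section 3 the lower bound. Section 4 contains the dimension count, from which Section 5 derives the upper bounds. Section 6 lists some consequences and open problems.

## 2. *Unit-Capacity Networks and Minimum-Mean Cycles*

A *unit-capacity network* is a directed graph, with parallel edges allowed but no loops, in which each edge $e$ has a cost $c(e)$ and carries between zero and one unit of flow. All circulations below are integral.

The *residual graph* $G_f$ of a circulation $f$ has exactly one arc for each edge. This arc is $e$ itself, with cost $c(e)$, if $f(e)=0$. It is the reversal of $e$, with cost $-c(e)$, if $f(e)=1$. Cycles are directed and simple, and *length* means number of arcs. *Canceling* a cycle reverses its arcs and negates their costs.

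In the symmetric notation of [8], two opposite arcs of capacity one correspond to two opposite edges, and a cancellation that pushes two units corresponds to two of ours. Our upper bounds therefore apply in that setting too.

For a nonoptimal $f$, let $-\epsilon(f)$ be the least mean cost of a cycle in $G_f$. For an optimal $f$, let $\epsilon(f)=0$. Given vertex prices $p$, the *reduced cost* of an arc from $v$ to $w$ is its cost plus $p(v)-p(w)$.

**THEOREM 2.1** [8]. *For every $f$ there are prices under which every arc of $G_f$ has reduced cost at least $-\epsilon(f)$. Canceling a minimum-mean cycle does not increase $\epsilon(f)$.*

If $f$ and $g$ are circulations, the arcs of $G_f$ on the edges where they differ can be partitioned into cycles. Writing $|f-g|$ for the number of these edges, we obtain
$$cost(f)-cost(g)\le\epsilon(f)\,|f-g|.\tag{1}$$

In an execution of the algorithm, let $\Gamma_t$ be the $t$th cycle canceled, and let $-\epsilon_t$ be its mean cost.

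**LEMMA 2.2.** *If $s<t$ and $\Gamma_s$ and $\Gamma_t$ share an edge, then $\epsilon_t\le(1-2/|\Gamma_t|)\,\epsilon_s$.*

PROOF. By monotonicity we may assume that $\Gamma_s$ is the last cycle before $\Gamma_t$ that shares an edge with it. Take the prices of Theorem 2.1 for iteration $s$. Every arc of $\Gamma_s$ has reduced cost $-\epsilon_s$, so its reversal has reduced cost $\epsilon_s$. Immediately after iteration $s$, the cycle $\Gamma_t$ is residual and contains such a reversal. Its cost is therefore at least $-(|\Gamma_t|-2)\epsilon_s$. □

## 3. *A Network That Forces Many Cancellations*

We describe the example as a residual graph. Each edge is introduced with a *home* direction, and at any moment it is either *at home* or *reversed*. A cost assigned to an edge applies to its home direction. Some edges are reversed at the outset. By taking the initial residual graph as the network, we make the initial circulation zero.

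It is convenient to design the execution in stages. A *schedule* is a sequence of disjoint edge sets $R_1,\dots,R_J$, whose edges have positive integer costs at most $W$. Stage $j$ runs the algorithm to completion, with the given costs on $R_j$ and cost zero elsewhere, and then deletes $R_j$. The schedule is *valid* if, however ties are broken, every edge is at home when it is deleted.

**LEMMA 3.1.** *Given a valid schedule on a graph with $M$ edges, let $\kappa=3M^2W$. Multiply the costs on $R_j$ by $\kappa^{J-j}$, and give cost zero to edges in no $R_j$. With these costs and no deletions, every execution of the algorithm is a concatenation of runs of stages $1,\dots,J$.*

PROOF. Suppose the execution has followed the schedule so far, and stage $j$ is the first unfinished one. Divide all costs by $\kappa^{J-j}$. The edges of earlier stages are at home, so a cycle using one of them costs at least $\kappa-MW>0$.

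The mean of any other cycle is within $W/\kappa=1/(3M^2)$ of its mean under the costs of stage $j$. Under those costs, distinct means differ by at least $1/M^2$, and the least mean is at most $-1/M$. Hence the algorithm next cancels a minimum-mean cycle of stage $j$. After stage $J$, no arc has negative cost. □

Fix a large integer $r$. The part of the network in which we count cancellations is the *conveyor*. It has a *hub* $z$ and *stations* $u_0,\dots,u_r$, joined by the following internally disjoint paths.

- For $1\le i\le r$, *link* $i$ consists of $r^2$ paths from $u_{i-1}$ to $u_i$. For each $w=1,\dots,r$, exactly $r$ of them have length $200(r+w)$.
- A *ramp* is a path of five edges between a station and the hub. It is *empty* when directed toward $z$, and *loaded* when directed away from $z$. Stations $u_0$ and $u_r$ have $r^2$ ramps each. Every other station has $r$.

The middle edge of a ramp is its *rod*, which is at home when the ramp is empty. Let $\gamma_i=5r-i$. A rod at $u_i$ costs $\gamma_{i+1}+\dots+\gamma_r\le5r^2$. All other edges cost zero, as do the rods at $u_r$. Initially the ramps at $u_0$ are loaded and the others are empty.

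**LEMMA 3.2.** *Every execution on the conveyor makes exactly $r^3$ cancellations, each of mean less than $-1/200$. It ends with all link paths reversed, the ramps at $u_r$ loaded, and all other ramps empty.*

PROOF. Let $\nu_i$ be the number of reversed paths in link $i$, and put $\nu_0=r^2$ and $\nu_{r+1}=0$. Station $u_i$ has $\nu_i-\nu_{i+1}$ loaded ramps.

A negative cycle goes from $z$ to some $u_a$, crosses links $a+1,\dots,b$ with $b>a$, and returns to $z$. Its cost is $-\sum_{a<i\le b}\gamma_i$, so its mean is at most $-4r/(400r+10)<-1/200$. If its mean is minimum, it uses a shortest unreversed path in each of these links. By induction, that path has length $200(r+w_i)$, where $w_i=1+\lfloor\nu_i/r\rfloor$. Put $\theta_i=200(r+w_i)/\gamma_i$. The algorithm chooses $a$ and $b$ to minimize
$$\frac{10+\sum_{a<i\le b}\theta_i\gamma_i}{\sum_{a<i\le b}\gamma_i}.\tag{2}$$

We claim that $b=a+1$. Suppose instead that $t=b-a\ge2$. For $a<i<b$ we have $0\le\nu_i-\nu_{i+1}\le r$, which leaves two cases.

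*Case 1.* $w_{i+1}=w_i$. Then $u_i$ has an empty ramp, and
$$\theta_{i+1}-\theta_i=\frac{200(r+w_i)}{\gamma_i\gamma_{i+1}}\ge\frac8r.$$

*Case 2.* $w_{i+1}=w_i-1$. Then $u_i$ has a loaded ramp, and
$$\theta_i-\theta_{i+1}=\frac{200(\gamma_i-r-w_i)}{\gamma_i\gamma_{i+1}}\ge\frac8r.$$

Let $j$ minimize $\theta_j$ over $a<j\le b$. Either $j-1=a$ or Case 2 holds at $j-1$, so $u_{j-1}$ has a loaded ramp. Either $j=b$ or Case 1 holds at $j$, so $u_j$ has an empty ramp. Thus some cycle crosses link $j$ alone, and for it the ratio (2) is $\theta_j+10/\gamma_j$.

Of any two consecutive links among $a+1,\dots,b$, one has $\theta_i\ge\theta_j+8/r$. Since $4r\le\gamma_i\le5r$,
$$\sum_{a<i\le b}(\theta_i-\theta_j)\gamma_i\ \ge\ 32\lfloor t/2\rfloor\ \ge\ 16(t-1)\ >\ \frac{10}{\gamma_j}\sum_{a<i\le b,\ i\ne j}\gamma_i .$$
This says that (2) exceeds $\theta_j+10/\gamma_j$, a contradiction.

Each cancellation therefore increases $\nu_1+\dots+\nu_r$ by one. If some $u_a$ with $a<r$ has a loaded ramp, then $\nu_r\le\dots\le\nu_{a+1}<r^2$, and there is a negative cycle through $u_a$ and $u_r$. So the execution ends exactly when $\nu_1=\dots=\nu_r=r^2$. □

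The final state is the mirror image of the initial one, so the conveyor can be run again in the opposite direction. Each run makes $r^3$ cancellations and uses up only $O(r^2)$ rods. We shall run it $k=r^2$ times. The rest of the network supplies fresh rods at the right moments.

**THEOREM 3.3** [1]. *For every $S\ge2$ there is a set of $S$ positive integers, none exceeding $S\cdot2^{O(\sqrt{\log S})}$, in which $a+a'=2a''$ implies $a=a'=a''$.*

Take such a set with $S=2r^2$, and multiply its elements by four to obtain a set $A$. Put
$$N=k+\max A,\qquad d=2000r^2,\qquad L=2d+1.$$
For $0\le\tau\le2k$ and $a\in A$, put
$$\alpha(\tau,a)=\lceil\tau/2\rceil+a,\qquad\beta(\tau,a)=\lfloor\tau/2\rfloor-a.$$

A *clock* has, for each integer $i$ with $|i|\le N$, a left base, a left tip, a right base, and a right tip. They are joined as follows.

- *Left leg* $i$ is a path of length $L$ from left base $i$ to left tip $i$. *Right leg* $i$ is a path of length $L$ from right tip $i$ to right base $i$.
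- For $-N\le i<N$, there are $S$ parallel *spine* edges from left base $i$ to left base $i+1$, and $S$ more from right base $i+1$ to right base $i$.
- For each $\tau$ and $a$, a *bridge* $e(\tau,a)$ *of time* $\tau$ goes from left tip $\alpha(\tau,a)$ to right tip $\beta(\tau,a)$.

The clock *shows time* $\tau$ when the earlier bridges have been deleted, the reversed bridges are exactly those of time $\tau$, and the reversed legs are exactly those meeting these bridges. These legs and their tips are *open*; the others are *closed*. Initially a clock shows time 0, with all spine edges at home.

A *bank* consists of two clocks, $X$ and $Y$, and some edges that attach them to the conveyor. In $X$, let $(g_i,g_i')$ be the middle edge of left leg $i$. In $Y$, let $(h_i,h_i')$ be the middle edge of right leg $i$. Both are written in their home directions, so $g_i$ and $h_i'$ are the ends nearer the bases. We call these edges *gates*, and we call the paths of $d$ edges on either side of a gate *half-legs*. A gate is open or closed according to its leg.

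A bank also has a map $\chi$ from indices to $\{0,\dots,r\}$, and subsets $A_0,\dots,A_k$ of $A$. Its attaching edges are:

- a *feeder* $(u_{\chi(i)},g_i')$ for each $i$;
- a *drain* $(h_i,z)$ for each $i$;
- a *rod* $(g_{x+a},h'_{x-a})$ *of generation* $x$, for each $0\le x\le k$ and $a\in A_x$.

Suppose the open gates of $X$ have indices $x'+A$, those of $Y$ have indices $y'-A$, and $|x'-y'|\le1$. If the rod of generation $x$ for $a''$ joins gates $x'+a$ and $y'-a'$, subtracting the two indices gives $2a''-a-a'=x'-y'$. The left side is divisible by four, so both sides vanish and $a=a'=a''$. Hence
$$\text{a rod of generation }x\text{ joins two open gates if and only if }x'=y'=x.\tag{3}$$

When both clocks show time $2x$, we call the rods of generation $x$ *current*. Each is the middle edge of a path
$$u_{\chi(x+a)},\ g'_{x+a},\ g_{x+a},\ h'_{x-a},\ h_{x-a},\ z.$$
These paths serve as the ramps. Loading a ramp temporarily turns its two gates around, but we continue to call them open.

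The complete network consists of the hub, the stations, the links, and three banks. In the two *end banks*, $\chi$ is identically $0$ and identically $r$, respectively, and each $A_x$ has $r^2$ elements.

The *middle bank* must provide $r$ ramps at each of $u_1,\dots,u_{r-1}$ in every generation. Choose the values of its map $\chi$ independently and uniformly from $\{1,\dots,r-1\}$. The number of times a given value occurs on $x+A$ is binomial with mean greater than $2r$. By the Chernoff bound, it is less than $r$ with probability at most $e^{-r/4}$. Since $(k+1)re^{-r/4}<1$ for large $r$, some $\chi$ takes every value at least $r$ times on every $x+A$. Fix this $\chi$, and let $A_x$ contain exactly $r$ elements for each value.

Initially the current ramps at $u_0$ are loaded, and all other attaching edges are at home. The schedule repeats the following two steps $k$ times.

*Step 1* [transport]. Number the stations starting from the loaded end. Perform a stage in which the current rods at stations $0,\dots,r-1$ have the costs of Lemma 3.2.

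*Step 2* [replace rods]. In the middle bank, and then in the end bank just emptied, tick $X$ twice and then tick $Y$ twice. A *tick* of a clock showing time $\tau$ is a stage that gives cost one to its bridges of time $\tau$.

The next two lemmas show that these stages behave as intended.

**LEMMA 3.4.** *Suppose that in each bank the two clocks show the same even time, the links and current ramps form a conveyor in its initial state, and all attaching edges outside the current ramps are at home. Then Step 1 is an execution on this conveyor.*

PROOF. Consider a moment up to which only cycles of the conveyor have been canceled. Let $\Gamma$ be a negative cycle, and let $j\ge1$ be the number of reversed rods on it. The cost of $\Gamma$ is at least $-5r^2j$.

At a closed gate, $g_i$ or $h_i$ can be entered only along a half-leg, and $g_i'$ or $h_i'$ can be left only along a half-leg. Suppose $\Gamma$ contains no half-leg. Then it avoids all closed gates and, since it contains a rod, all bases and tips. By (3), its rods are current. It therefore consists of whole ramps and link paths, and lies in the conveyor.

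Now suppose $\Gamma$ contains a half-leg. Trace $\Gamma$ backward from the tail $h_i'$ of a reversed rod. This vertex is entered in one of three ways:

- from $h_i$, which is entered from $z$;
- along a half-leg;
- by a rod from a closed gate, whose vertex is entered along a half-leg.

The first possibility occurs at most once on $\Gamma$. The others give distinct half-legs for distinct reversed rods. Thus $\Gamma$ contains at least $\max\{1,j-1\}\ge j/2$ half-legs, and its mean is at least $-10r^2/d=-1/200$.

By Lemma 3.2, no such cycle is chosen while the conveyor has a negative cycle. When the conveyor has none, all rods of positive cost are at home, and the stage ends. □

**LEMMA 3.5.** *Suppose all attaching edges of a bank are at home, and none of its remaining rods joins two open gates. Then a tick of one of its clocks, showing time $\tau<2k$, brings the bridges of time $\tau$ home and advances the clock to time $\tau+1$. It changes nothing outside that clock.*

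PROOF. A *return path* is a path from an open left tip of the clock to an open right tip of the clock that uses none of its reversed bridges. For each $a\in A$ there is a *standard* return path of length $2L+2$, from tip $\alpha(\tau,a)$ to tip $\beta(\tau,a)$.

- For even $\tau$, it follows the open left leg, one spine edge, the next left leg, and then $e(\tau+1,a)$.
- For odd $\tau$, it follows $e(\tau+1,a)$, a closed right leg, one spine edge, and then the open right leg.

It is unique up to the choice of parallel spine edge. By induction, earlier ticks used only standard paths. Over all ticks, each $a$ needs at most one edge from each bundle of $S$ parallel edges, so a spine edge is available.

We claim that all other return paths are longer. First consider one that stays in the clock, from tip $\alpha(\tau,a)$ to tip $\beta(\tau,a')$. It uses exactly one bridge, say $e(\tau',a'')$ with $\tau'>\tau$. Write
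$$\alpha(\tau',a'')=\alpha(\tau,a)+\eta,\qquad\beta(\tau',a'')=\beta(\tau,a')+\eta'.$$
If $\eta\ne0$, the part before the bridge has length at least $2L+|\eta|$. If $\eta'\ne0$, the part after it has length at least $2L+|\eta'|$. So a total length of at most $2L+2$ forces $|\eta|+|\eta'|\le1$. Subtracting the two equations then gives $|a+a'-2a''|\le2$, whence $a=a'=a''$. Adding them gives $\tau'=\tau+\eta+\eta'$, so $\tau'=\tau+1$. The path is standard.

Next consider a return path that leaves the clock, and suppose the clock is $X$. The path first leaves by a rod at some $g_i$, and last returns by a feeder. After that feeder it needs at least a half-leg and a bridge, or $d+1$ arcs. We count the arcs up to and including the feeder.

*Case 1.* Gate $i$ is closed. To reach $g_i$, the path uses an open leg, at least one spine edge, and a half-leg. With the rod and the feeder, this makes at least $L+1+d+2=3d+4$ arcs.

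*Case 2.* Gate $i$ is open. The path needs $d+1$ arcs to reach $g_i$. The rod then leads to a closed gate of $Y$. From there the path must follow a half-leg to a right base, at least one spine edge, and a half-leg of an open leg. With the rod and the feeder, this again makes at least $3d+4$ arcs.

In both cases the length is at least $4d+5>2L+2$. For the clock $Y$ the same count applies to the path read backward, with left and right, feeders and drains, $g_i$ and $h_i'$, and $g_i'$ and $h_i$ interchanged. This proves the claim.

At the start of the tick, a cycle of cost $-j<0$ consists of $j$ reversed bridges of the clock and $j$ return paths. Its mean is at least $-1/(2L+3)$. Since a standard path closes up with its own bridge $e(\tau,a)$, equality holds exactly for the cycles formed by one standard path and that bridge.

These cycles are edge-disjoint for different $a$, so the minimum mean stays unchanged until every $a$ has been served. By Lemma 2.2, each cycle canceled in the meantime was already residual at the start of the tick. Thus the tick cancels one such cycle for each $a$, and then stops. □

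**THEOREM 3.6.** *Let $m,C\ge4$ and $K=\min\{\log C,\sqrt m\}$. There is a simple unit-capacity network, with at most $m$ edges and integer costs of absolute value at most $C$, on which every execution from the zero circulation makes at least $m\sqrt K/2^{O(\sqrt{\log K})}$ iterations.*

PROOF. We verify the schedule by induction. By Lemmas 3.2 and 3.4, Step 1 makes $r^3$ cancellations, empties the ramps of two banks, and deletes their current rods while they are at home.

Let $x$ be the deleted generation in one of these banks. At the starts of its four ticks, the pair $(x',y')$ in (3) is first $(x,x)$ and then $(x+1,x)$ three times. No remaining rod joins two open gates, so Lemma 3.5 applies each time. Afterward generation $x+1$ is current. Once both banks have advanced, the hypotheses of Lemma 3.4 hold for the opposite direction.

The schedule is therefore valid. It has $9r^2$ stages and makes at least $r^5$ cancellations.

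The links have $O(r^4)$ edges. The banks have $O(NL+NS+kS)$ edges. In all there are $M\le r^42^{O(\sqrt{\log r})}$ edges, and Lemma 3.1 gives costs of $O(r^2\log r)$ bits. To make the graph simple, subdivide every edge and put its cost on one half. This halves every cycle mean and does not affect the executions.

Now take $r=\lfloor\sqrt K/2^{c\sqrt{\log K}}\rfloor$ for a sufficiently large constant $c$. For large $K$, the network has $2M\le m$ edges and costs of absolute value at most $C$. Use $\lfloor m/(2M)\rfloor$ disjoint copies. An execution on their union restricts to an execution on each copy, so it makes at least $mr^5/(4M)$ iterations, as required. For bounded $K$, it suffices to take $\lfloor m/3\rfloor$ disjoint negative triangles. □

## 4. *Edges That Require Long Cycles*

Fix a circulation $f^*$ and an ordering $e_1,\dots,e_m$ of the edges. An edge $e$ is *wrong* in $f$ if $f(e)\ne f^*(e)$.

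If $e_i$ is the last wrong edge of $f$, then $G_f$ has a cycle through $e_i$ that uses only $e_1,\dots,e_i$. Let $\lambda_i$ be the length of a shortest such cycle, maximized over all such $f$. Put $\lambda_i=0$ if there is no such $f$. We show that the average of the $\lambda_i$ is $O(\sqrt m\log m)$.

The first lemma uses the representation of disjoint paths by generic matrices, which goes back to Mason [13]. Kratsch and Wahlström [12] and He, Li, and Wahlström [9] used this representation to bound the number of vertices needed to preserve terminal cuts. We need a bound that improves with the square of the arc capacity.

**LEMMA 4.1.** *Let $D_0,\dots,D_m$ be loopless directed graphs on one vertex set, each obtained from the preceding one by adding an arc. Let every arc have the same integer capacity $Q\ge1$. Attach $B$ inlets and $B$ outlets, each of capacity one, to the vertices. For a set $I$ of inlets and a set $O$ of outlets, let $\phi_i(I,O)$ be the maximum flow value from $I$ to $O$ in $D_i$. Then at most $(B/Q)^2$ indices $i$ satisfy*
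$$\phi_i(I,O)\ge\phi_{i-1}(I,O)+Q\quad\text{for some }I,O.\tag{4}$$

PROOF. Replace each arc by $Q$ parallel unit arcs. Regard an inlet as a unit arc with only a head, and an outlet as one with only a tail. Introduce an indeterminate $\xi_{yy'}$ whenever the head of the unit arc $y$ is the tail of the unit arc $y'$. The weight of a walk is the product of the indeterminates of its consecutive pairs of arcs.

Let $M_i$ be the $B\times B$ matrix whose entries are the total weights of the walks in $D_i$ from each inlet to each outlet. These entries are formal power series over the rationals. All linear algebra is over the field of fractions of the power series ring.

The submatrix $M_i[I,O]$ has rank $\phi=\phi_i(I,O)$. Indeed, splitting each walk at its first arc in a minimum cut writes the submatrix as a sum of $\phi$ matrices of rank at most one. Conversely, take $\phi$ arc-disjoint paths, and set to zero every indeterminate not used by them. This leaves a nonsingular diagonal submatrix of order $\phi$.

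Let $\mathcal S_i$ be the span of the partial derivatives of $M_i$. Its dimension is at most $B^2$. It suffices to show that the dimension never decreases with $i$, and that it increases by at least $Q^2$ when (4) holds.

Call $\xi_{yy'}$ *new* if $y$ is a copy of the $i$th added arc. Setting all new indeterminates to zero has the following effects.

- The derivative of $M_i$ with respect to any other indeterminate becomes the corresponding derivative of $M_{i-1}$.
- For a new $\xi_{yy'}$ with $y'$ an outlet or a unit arc of $D_i$, the derivative becomes a product $U_yW_{y'}$. The column $U_y$ sums the walks from the inlets to $y$ that use no copy of the added arc before their last step. The row $W_{y'}$ sums the walks from $y'$ to the outlets that use no copy at all.

Substitution cannot make a vanishing minor nonzero. Hence
$$\dim\mathcal S_i\ge\dim\big(\mathcal S_{i-1}+\operatorname{span}\{U_yW_{y'}\}\big).\tag{5}$$
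In particular, the dimension does not decrease.

Suppose (4) holds, and put $F=M_{i-1}[I,O]$. Let the rows of $P$ be a basis of the left kernel of $F$, and let the columns of $R$ be a basis of its right kernel. Define the linear map $\psi(\Delta)=P\,\Delta[I,O]\,R$. Differentiating $FR=0$ and multiplying on the left by $P$ shows that $\psi$ vanishes on $\mathcal S_{i-1}$.

The matrix $M_i[I,O]-F$ sums the walks that use a copy of the added arc. Splitting them at the first copy shows that its columns lie in the span of the $U_y[I]$. Splitting them after the last copy shows that its rows lie in the span of the $W_{y'}[O]$.

By (4), the rank of $M_i[I,O]$ exceeds that of $F$ by at least $Q$. So the $U_y[I]$ span at least $Q$ dimensions modulo the column space of $F$, which is the kernel of $P$. Thus there are $Q$ independent columns $PU_y[I]$, and likewise $Q$ independent rows $W_{y'}[O]R$. All copies $y$ have the same head, so all $Q^2$ products of these columns and rows are images under $\psi$ of matrices in (5). The products are independent, which gives $\dim\mathcal S_i\ge\dim\mathcal S_{i-1}+Q^2$. □

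The next lemma turns a long shortest cycle into an instance of (4) by growing balls. Bernstein, Holm, and Rotenberg [2] use a related expansion argument to count long augmenting paths in online matching.

**LEMMA 4.2.** *Let $\ell=\lceil\log(2m)\rceil$. For every $\lambda>0$, at most $(8m\ell/\lambda)^2$ indices $i$ have $\lambda_i\ge\lambda$. Consequently $\sum_i\lambda_i\le16\,m^{3/2}\ell$.*

PROOF. The first assertion is trivial if $\lambda<2\ell$. Otherwise put $Q=\lfloor\lambda/(2\ell)\rfloor\ge\lambda/(4\ell)$ and $\rho=Q\ell$.

Let $D_i$ consist of the arcs of $G_{f^*}$ on $e_1,\dots,e_i$. Give each vertex as many inlets, and as many outlets, as its degree in the whole network, so that $B=2m$. Write $\operatorname{vol}(Z)$ for the sum of these degrees over a vertex set $Z$. By Lemma 4.1, it suffices to show that $\lambda_i\ge\lambda$ implies (4).

Let $f$ attain $\lambda_i$. Let $(a,b)$ be the arc of $e_i$ in $G_f$, so that its arc in $D_i$ is $(b,a)$. Let $H$ consist of the arcs of $G_f$ on $e_1,\dots,e_{i-1}$. The distance from $b$ to $a$ in $H$ is at least $2\rho-1$.

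Let $X$ be the set of vertices at distance less than $\rho$ from $b$ in $H$. No vertex of $X$ is at distance less than $\rho$ to $a$. Take $I$ to be the inlets in $X$, and $O$ to be the outlets outside $X$. Writing $\operatorname{out}_D(Z)$ for the number of arcs of $D$ leaving $Z$, we have
$$\phi_j(I,O)=\min_Z\big\{Q\operatorname{out}_{D_j}(Z)+\operatorname{vol}(Z\triangle X)\big\}.$$

We claim that the function
$$\Psi(Z)=Q\operatorname{out}_H(Z)+\operatorname{vol}(Z\triangle X)$$
has a minimizer that contains $b$ but not $a$.

Start with any minimizer $Z$. If $b\notin Z$, let $V_t$ be the set of vertices reachable from $b$ in at most $t$ steps in $H-Z$. Since $\operatorname{vol}(V_0)\ge1$ and $(1+1/Q)^\rho\ge2m$, some $t<\rho$ satisfies
$$Q\operatorname{vol}(V_{t+1}\setminus V_t)\le\operatorname{vol}(V_t).$$
Add $V_t$ to $Z$. Because $V_t\subseteq X$, the second term of $\Psi$ falls by $\operatorname{vol}(V_t)$. Every new outgoing arc ends in $V_{t+1}\setminus V_t$, so the first term rises by at most that much. We now have a minimizer containing $b$.

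If this minimizer contains $a$, apply the same argument to the sets of vertices that reach $a$ in at most $t$ steps inside it, and remove the set obtained. That set is disjoint from $X$, so its removal again does not increase $\Psi$, and $b$ remains. This proves the claim.

Let $Z$ be such a minimizer. The graph $H+(a,b)$ is obtained from $D_i$ by reversing arc-disjoint cycles, so every vertex set has the same number of outgoing arcs in both graphs. It follows that $\phi_i(I,O)\ge\Psi(Z)$. Moreover, $(b,a)$ leaves $Z$ while $(a,b)$ does not, so
$$\operatorname{out}_{D_{i-1}}(Z)=\operatorname{out}_{D_i}(Z)-1=\operatorname{out}_H(Z)-1.$$
Thus $\phi_{i-1}(I,O)\le\Psi(Z)-Q$, which gives (4).

Finally, the $j$th largest of the $\lambda_i$ is at most $8m\ell/\sqrt j$. Summing over $j$ proves the second assertion. □

## 5. *Analysis of the Number of Iterations*

Fix an execution, and let $f^*$ be its final circulation. Choose prices under which all arcs of $G_{f^*}$ have nonnegative reduced cost. Call the reduced cost of the arc of $e$ in $G_{f^*}$ the *weight* $\omega(e)$. We apply Section 4 with the edges ordered by nondecreasing weight.

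In any $G_f$, the arc of $e$ has reduced cost $-\omega(e)$ if $e$ is wrong, and $\omega(e)$ otherwise. By (1),
$$cost(f)-cost(f^*)=\sum_{e\text{ wrong in }f}\omega(e)\le m\,\epsilon(f).\tag{6}$$

For $\delta=2^j$ with $j$ an integer, *scale* $\delta$ consists of the iterations $t$ with $\delta<\epsilon_t\le2\delta$. We consider only nonempty scales. Let $T_\delta$ be the number of iterations in the scale, and $\Lambda_\delta$ the total length of their cycles. Let $s_\delta$ be the largest number of wrong edges of weight greater than $\delta$ at the start of any of these iterations.

Canceling $\Gamma_t$ lowers the cost by more than $\delta|\Gamma_t|$. So if $f$ is the circulation at the start of the scale, then
$$\Lambda_\delta\le\frac{cost(f)-cost(f^*)}{\delta}\le2m.\tag{7}$$

As in the classical analysis of unit-capacity maximum flow [7], we treat short and long augmentations separately.

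**LEMMA 5.1.** *For every positive integer $q$, we have $T_\delta\le qs_\delta+\Lambda_\delta/q$.*

PROOF. At most $\Lambda_\delta/q$ cycles of the scale are longer than $q$. Call the others *short*.

Divide $(\delta,2\delta]$ into $q$ equal intervals, and group the iterations by the interval containing $\epsilon_t$. Each group consists of consecutive iterations. By Lemma 2.2, a short cycle shares no edge with any earlier cycle of its group. Hence the short cycles of a group are edge-disjoint, and all are residual when the group begins.

Each of them contains an arc of reduced cost less than $-\delta$, that is, a wrong edge of weight greater than $\delta$. So each group has at most $s_\delta$ short cycles. □

**THEOREM 5.2.** *On a unit-capacity network with integer costs of absolute value at most $C$, every execution from an integral circulation makes $O(m\sqrt{\log C\log\log C})$ iterations.*

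PROOF. Once $\epsilon(f)\le1$, inequality (6) and integrality leave at most $m$ iterations. The earlier iterations lie in at most $J=\lceil\log C\rceil$ scales. By (7), their cycles have total length at most $2mJ$.

During scale $\delta$, inequality (6) allows at most $2m/J$ wrong edges of weight greater than $J\delta$ at any time. Each edge satisfies $\delta<\omega(e)\le J\delta$ for at most $1+\log J$ scales. Therefore the sum of $s_\delta$ over these scales is at most $m(3+\log J)$. Now sum Lemma 5.1 with $q=\lceil\sqrt{J/\log J}\,\rceil$. □

**THEOREM 5.3.** *On a unit-capacity network with arbitrary real costs, every execution from an integral circulation makes $O(m^{5/4}\log^{3/2}m)$ iterations. The canceled cycles have total length $O(m^{3/2}\log^2m)$.*

PROOF. Let
$$E_\delta=\{i:\ \delta/m<\omega(e_i)\le2m\delta\}.$$
Each index belongs to $O(\log m)$ of these sets. By (6), no edge of weight greater than $2m\delta$ is wrong during scale $\delta$. Hence $1\le s_\delta\le|E_\delta|$. Both the number of scales and $\sum_\delta s_\delta$ are therefore $O(m\log m)$.

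Let $f$ be the circulation at the start of scale $\delta$. We compare it with a circulation $g$ constructed as follows. Starting from $f$, take the indices $i\in E_\delta$ in decreasing order. If $e_i$ is wrong when its turn comes, it is the last wrong edge. In that case reverse a residual cycle through $e_i$ that uses only $e_1,\dots,e_i$ and has length at most $\lambda_i$.

The resulting $g$ satisfies $|f-g|\le\sum_{i\in E_\delta}\lambda_i$. All its wrong edges have weight at most $\delta/m$, so $cost(g)-cost(f^*)\le\delta$. By (1) and (7),
$$\Lambda_\delta\le1+2\sum_{i\in E_\delta}\lambda_i.$$
Summing over the scales and applying Lemma 4.2 gives $\sum_\delta\Lambda_\delta=O(m^{3/2}\log^2m)$. The bound on the number of iterations follows by summing Lemma 5.1 with $q=\lceil m^{1/4}\log^{1/2}m\rceil$. □

With $K=\min\{\log C,\sqrt m\}$, Theorems 5.2 and 5.3 together give $O(m\sqrt K\log^{3/2}K)$ iterations. This matches Theorem 3.6 to within a factor of $2^{O(\sqrt{\log K})}$.

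## 6. *Remarks*

With Karp's $O(nm)$-time method [10] for finding each cycle, Theorem 5.3 gives a running time of $O(nm^{9/4}\log^{3/2}m)$ on unit-capacity networks. The corresponding bound for general capacities in [8] is $O(n^2m^3\log n)$.

The bound on total cycle length is also nearly tight. The network of Section 3 has $r^{4+o(1)}$ edges, and the algorithm cancels $r^5$ cycles of length at least $200r$ in it. These cycles have total length $m^{3/2-o(1)}$.

The lower bound does not depend on exact ties. Since it holds for every execution, it persists under all sufficiently small real perturbations of the costs.

Several questions remain. The factor $2^{O(\sqrt{\log K})}$ in Theorem 3.6 comes from the density of Behrend's sets, and we do not know whether it is necessary. We have determined the worst case as a function of $m$ and $C$ only, so better bounds may hold for dense simple graphs or for the assignment problem. Finally, Goldberg and Tarjan posed their question also for the cancel-and-tighten algorithm. That algorithm may cancel cycles whose mean is not minimum, and our results do not settle its behavior.
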